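# On the limits of ranking experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several self-proclaimed experts forecast a sequence of binary outcomes, and a tester wishes to rank them. For two experts, the derivative test of Kavaler and Smorodinsky identifies the informed one almost surely whenever the two induced measures are mutually singular. We show that this guarantee is lost entirely once the verdicts must be transitive. For every Borel, possibly randomized, comparison test whose verdicts form a weak order, and every $\epsilon>0$, there are two mutually singular experts for whom the verdict has the same distribution, up to $\epsilon$, whichever of them is right. The same holds for every test that stops after finitely many comparisons of separately computed Borel scores.

If a rate of divergence for the experts' cumulative squared disagreement is prescribed in advance, a randomized ranking can succeed with probability $1-\epsilon$. It can succeed with probability one if and only if the prescribed rate is not $o(n)$.

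*Keywords:* forecasting; expert testing; ranking; transitivity. *JEL:* C12, C70, D71, D83.

## 1. Introduction

Kavaler and Smorodinsky (2019a), henceforth KS, ask how a tester should compare two forecasters on a single realization. Their *derivative test* prefers one expert when the likelihood ratio in his favor tends to infinity, and is otherwise inconclusive. They show that it is essentially the only test with a short list of natural properties. They close by proposing an extension to more than two experts.

With more than two experts, a tester usually wants a league table. This paper asks how much of the power of the derivative test such a table can retain. We keep the framework of KS, in which a test is anonymous and reads only the realized outcomes and forecasts. Three properties are at stake.

**Error-free** – An expert who knows the true process is almost surely not placed below his rival.

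**Reasonable** – On any event that one expert deems possible and his rival rules out, the former wins with positive probability.

**Transitive** – If one expert is placed at least as high as a second, and the second at least as high as a third, then the first is placed at least as high as the third.

The first two properties are those of KS. The third is what allows pairwise verdicts to be assembled into a table, and we call a test that has it a *ranking test*. Every rule that assigns each expert a score, however elaborate, is a ranking test.

One might expect transitivity to cost only a small probability of error, at least for mutually singular experts, whom the data separate perfectly. In the worst case it costs everything.

### 1.1. Results

All tests are Borel and may randomize. Our main result, Theorem 1, gives for every ranking test two mutually singular experts on whom its verdict is nearly independent of who is right. Both announce sequences of forecasts in $[\frac14,\frac34]$ that are fixed in advance. Nothing is assumed about the test's errors.

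Thus the worst-case probability of identifying the informed member of a mutually singular pair is $1$ for the derivative test and at most $\frac12$ for any ranking test. A fair coin attains $\frac12$. The bound extends to majority votes among rankings, and to any procedure that adaptively makes finitely many comparisons of scores.

We then determine what additional information helps. Let $\Delta_n$ be the sum of squared differences between the two experts' first $n$ forecasts, and let $g(n)\to\infty$ be a rate known to the tester.

- A randomized ranking test can succeed with probability $1-\epsilon$ whenever $\Delta_n\ge g(n)$ for all large $n$, however slowly $g$ grows (Theorem 2).
- A ranking test can succeed with probability one under the same condition if and only if $\limsup g(n)/n>0$ (Theorem 3).

### 1.2. Related literature

Comparative testing originates with Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008). KS prove that the derivative test always identifies the informed member of a pairwise mutually singular set of experts. Kavaler and Smorodinsky (2019b) give a cardinal, finite-time version. None of these papers requires the verdicts on different pairs to fit into one order. That requirement is the analogue of Arrow's independence of irrelevant alternatives.

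The closest impossibility results concern infinite utility streams. Zame (2007) and Lauwers (2010) show that a complete order which is Paretian and treats generations equally entails a non-measurable or a non-Ramsey set. Petri (2019) constructs such an order, for finitely many utility levels, when only improvements of positive lower density must be respected. Dubey, Laguzzi and Ruscitti (2020) show that upper density cannot replace lower density.

Our Theorem 3 is a statistical counterpart of that boundary, and its proof is in the spirit of Zame's. These results exclude orders that obey their axioms exactly. Theorem 1 excludes any uniform advantage over guessing, and Theorem 2 shows that the pairs used to prove Theorem 3 cannot yield that conclusion.

Mauldin, Preiss and von Weizsäcker (1983) study the gap between orthogonality of a family of measures and the existence of a perfect estimator. A ranking is a weaker demand than an estimator, since it need only place the truth above each given rival.

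We use the representation of Borel orders due to Harrington, Marker and Shelah (1988). Hiding a change at a random date is the standard second-moment device of detection theory. Splitting one large move into many small ones is reminiscent of Hjorth's (2000) turbulence. Rounding to a randomly shifted grid is also standard.

### 1.3. Finite or infinite ranking?

Theorem 1 needs both an infinite horizon and measurability, so one may suspect that it has no finite content. Theorem 4 shows that transitivity is also expensive in finite samples. Suppose that the error probability must be at most $\epsilon$ on every pair, and that the horizon is at least $\epsilon^{-4}$. Then the disagreement that a ranking test needs in order to guarantee a reliable verdict is of order $1/\epsilon$. Without transitivity, order $\log(1/\epsilon)$ suffices.

## 2. Model

In each period $t=1,2,\dots$ two experts announce probabilities $p_t,q_t\in[0,1]$ for the outcome $1$. An outcome $\omega_t\in\Omega=\{0,1\}$ is then realized. A forecasting strategy maps past outcomes and past forecasts to the next forecast. A pair of strategies $f=(f_0,f_1)$ induces measures $P_0^f,P_1^f$ on $\Omega^\infty$, where $P_i^f$ is the law of the outcomes when expert $i$ is informed.

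An expert is *oblivious* if he announces a fixed sequence $p\in[0,1]^\infty$. His measure is then the product measure $P_p$. Our lower bounds use only oblivious experts, while our positive results hold for all strategies.

The tester has a seed $\xi$, uniform on $[0,1]$, independent of the outcomes and unseen by the experts. We use the same symbol for a measure on $\Omega^\infty$ and for its product with the law of the seed.

### 2.1. Ranking test

**Definition 1.** A *test* is a Borel function $T(\xi,\omega,p,q)\in\{0,\frac12,1\}$ satisfying $T(\xi,\omega,p,q)=1-T(\xi,\omega,q,p)$. The value $i\in\{0,1\}$ names expert $i$ as better informed, and $\frac12$ is inconclusive.

The tests that ignore $\xi$ are the Borel, anonymous, non-counterfactual tests of KS. One of them is the derivative test $\mathcal D$. It names an expert when he gives every realized prefix positive probability and the ratio of his rival's probability of that prefix to his own tends to zero.

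**Definition 2.** $T$ is a *ranking test* if, for every $(\xi,\omega)$, the relation
$$p\succeq q\iff T(\xi,\omega,p,q)\le\tfrac12$$
is transitive.

This relation is complete by anonymity. In other words, $T$ is a ranking test exactly when its pairwise verdicts on every finite panel of experts form a weak order.

Our lower bound covers a larger class. A *score* is a real Borel function $a(\xi,\omega,p)$, which reads the forecasts of one expert only.

**Definition 3.** A function $T(\xi,\omega,p,q)$ with countably many values is *score-based* if there are scores $a_k,b_k$ and values $z_k$, $k\ge1$, such that:

- every $(\xi,\omega,p,q)$ satisfies $a_k(\xi,\omega,p)=b_k(\xi,\omega,q)$ for some $k$;
- whenever this equality holds, $T(\xi,\omega,p,q)=z_k$.

We call the equality a *certificate* for the value $z_k$.

**Proposition 1.** *The following are score-based:*

*(a) every ranking test;*

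*(b) the sign of $a(\xi,\omega,p)-b(\xi,\omega,q)$, for any scores $a,b$;*

*(c) the output of any procedure that consults score-based functions one at a time, chooses its next query or its output from the answers so far, and always stops.*

The proof is in Appendix A. The number of queries in (c) need not be bounded. Part (a) rests on the following result of Harrington, Marker and Shelah (1988, Section 3); see also Kanovei and Lyubetsky (2014, Theorem 3 and the discussion following it).

**Representation theorem.** *If $\succeq$ is a complete, transitive Borel relation on a standard Borel space $Y$, then there are a countable ordinal $\alpha$ and a Borel map $S:Y\to\{0,1\}^\alpha$ such that $y\succeq y'$ if and only if $S(y)\ge_{\rm lex}S(y')$.*

Given a ranking test, order the triples $(\xi,\omega,p)$ first by a Borel linear order on $(\xi,\omega)$ and then by the test. The theorem yields $\alpha$ and $S$ with
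$$T(\xi,\omega,p,q)\le\tfrac12\iff S(\xi,\omega,p)\ge_{\rm lex}S(\xi,\omega,q).\tag{1}$$

### 2.2. Desired properties

**Definition 4.** $T$ is *$\delta$-error-free* if $P_i^f(T=1-i)\le\delta$ for all $f$ and $i\in\{0,1\}$. It is *error-free* if this holds with $\delta=0$.

**Definition 5.** $T$ is *reasonable* if for all $f$, $i$ and measurable $A\subset[0,1]\times\Omega^\infty$,
$$P_i^f(A)>0=P_{1-i}^f(A)\implies P_i^f(A\cap\{T=i\})>0.$$

As KS observe, a reasonable test satisfies $P_i^f(T=i)=1$ whenever $P_0^f\perp P_1^f$. Indeed, if $P_i^f(A)=1$ and $P_{1-i}^f(A)=0$, apply the definition to $A\cap\{T\ne i\}$. The derivative test is error-free and reasonable (KS, Theorem 1).

## 3. The lower bound

**Theorem 1.** *Let $T$ be score-based, for instance a ranking test, and let $\epsilon>0$. There are oblivious experts $p,q\in[\frac14,\frac34]^\infty$ with $P_p\perp P_q$ such that, for every set $J$ of verdicts,*
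$$\big|P_p\big(T(\cdot,\cdot,p,q)\in J\big)-P_q\big(T(\cdot,\cdot,p,q)\in J\big)\big|\le\epsilon.$$

The two experts will disagree in two ways. First, they have many tiny disagreements. A change of size $\delta$ in a forecast costs order $\delta^2$ in statistical divergence, but it breaks ties at a rate proportional to $\delta$. Tiny disagreements can therefore use up the test's sensitivity while revealing almost nothing about who is right.

Second, they have infinitely many large disagreements, hidden at random dates. These make the measures mutually singular, but the test no longer reacts to them.

### 3.1. Preliminaries

Let $G=(\mathbb R/2\pi\mathbb Z)^\infty$, with Haar probability $d\theta$. For $\theta\in G$ put
$$p(\theta)_t=\tfrac12+\tfrac14\cos\theta_t,\qquad P_\theta=P_{p(\theta)}.$$
On the compact metrizable space $X=[0,1]\times\Omega^\infty\times G$ define
$$\mu(d\xi,d\omega,d\theta)=d\xi\,P_\theta(d\omega)\,d\theta .$$

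For $x=(\xi,\omega,\theta)$ and a sequence $v$, write $x+v=(\xi,\omega,\theta+v)$. If $x$ has law $\mu$, then $x+v=(\xi,\omega,\varphi)$, where $\varphi$ is Haar distributed and $\omega$ is drawn from $P_{\varphi-v}$. We view a score as a function on $X$ by setting $a(x)=a(\xi,\omega,p(\theta))$. Let $e_t$ be the $t$-th unit vector and $\|\cdot\|$ the $\ell^2$ norm.

For forecasts $r,r'\in[\frac14,\frac34]$, the one-period likelihood ratio of $r'$ to $r$ is at most $3$. Under $r$ it has mean $1$ and variance
$$\frac{(r'-r)^2}{r(1-r)}\le\frac{16}{3}(r'-r)^2 .$$
Also, two measures whose density has second moment $1+s$ are within $\frac12\sqrt s$ in total variation. Multiplying over independent dates, and using $L^2$ martingale convergence, gives three facts.

**(F1)** $P_{\theta+\delta e_t}\le 3P_\theta$ for all $\delta$ and $t$.

**(F2)** For $v\in\ell^2$, the measure $P_{\theta+v}$ has a density with respect to $P_\theta$ whose second moment is at most $\exp(\|v\|^2/3)$. If $\|v\|\le1$, the two measures are within $\|v\|$ in total variation.

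**(F3)** Let $(I_r)$ be disjoint finite sets of dates with $\sum_r1/|I_r|<\infty$. Let the dates $t_r\in I_r$ be independent and uniform, and put $h=\pi\sum_re_{t_r}$. The mixture $\mathbb E\,P_{\theta+h}$ has a density with respect to $P_\theta$ whose second moment is at most $\exp(\frac43\sum_r1/|I_r|)$.

For (F3), note that the density on $I_r$ is an average of $|I_r|$ independent variables, each with mean $1$ and variance at most $\frac43$.

Call a random element $Y$ of $X$ *$C$-tame* if $\Pr(Y\in A)\le C\sqrt{\mu(A)}$ for every Borel $A$. By Cauchy–Schwarz, this holds if the law of $Y$ has a density with respect to $\mu$ whose second moment is at most $C^2$.

**Lemma 1.** *Let $Y,Y_1,Y_2,\dots$ be $C$-tame, with $Y_n\to Y$ almost surely. Then $b(Y_n)\to b(Y)$ in probability for every Borel $b:X\to\mathbb R$. In particular, $\Pr(\mathbf 1_A(Y_n)\neq\mathbf 1_A(Y))\to0$ for every Borel $A$.*

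The next lemma is the main step. It says that, after a generic small perturbation, a certificate is unaffected by a large disagreement at a distant date.

**Lemma 2.** *Let $a,b$ be scores, and for $u\in\ell^2$ put $E_u=\{x:a(x)=b(x+u)\}$. For all $u$ in a dense $G_\delta$ subset of $\ell^2$,*
$$\lim_{t\to\infty}\mu(E_u\setminus E_{u+\pi e_t})=0.$$

Both lemmas are proved in Appendix A.

### 3.2. Proof of Theorem 1

We may assume $\epsilon\le1$. Put $\eta=\epsilon/11$, and let $(a_k,b_k,z_k)$ be as in Definition 3.

**Part 1 – the small disagreements.** By Baire's theorem, there is $u\in\ell^2$ with $\|u\|\le\eta$ that satisfies the conclusion of Lemma 2 for every pair $(a_k,b_k)$. Put
$$c_k(x)=b_k(x+u),\qquad E^k=\{a_k=c_k\},\qquad V(x)=T(\xi,\omega,p(\theta),p(\theta+u)).$$
The sets $E^k$ cover $X$, and $V=z_k$ on $E^k$. Choose $m$ with
$$\mu\Big(\bigcup_{k\le m}E^k\Big)\ge1-\eta^2 .$$
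Since $V$ takes countably many values, there are also $N$ and a Borel function $U$ of $(\xi,\omega_1,\dots,\omega_N,\theta)$ with $\mu(U\ne V)\le\eta^2$.

**Part 2 – the large disagreements.** Let
$$Z_t=\bigcup_{k\le m}\big\{x\in E^k:\ x+\pi e_t\notin E^k\ \text{ or }\ c_k(x+\pi e_t)\ne c_k(x)\big\}.$$
Lemma 1 with (F1) handles the first alternative, and Lemma 2 handles the second. Hence $\mu(Z_t)\to0$.

Choose successive disjoint blocks $I_1,I_2,\dots$ of dates, all after $N$, with $|I_r|=2^r$ and
$$6\sqrt{\mu(Z_t)}\le\eta\,2^{-r}\qquad\text{for all }t\in I_r.\tag{2}$$
Draw $\xi$, a Haar distributed $\theta$, and uniform dates $t_r\in I_r$, all independently. Put
$$h_0=0,\qquad h_r=\pi\sum_{j\le r}e_{t_j},\qquad h=h_\infty=\pi\sum_{j\ge1}e_{t_j}.$$
Consider two experiments. Under $M_0$ the realization $\omega$ is drawn from $P_\theta$, and under $M_1$ it is drawn from $P_{\theta+h}$. Write $x=(\xi,\omega,\theta)$. We claim that, in both experiments:

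(i) $x+h_r$ is $2$-tame for $0\le r\le\infty$;

(ii) conditional on $t_r=t$, the point $x+h_{r-1}$ is $6$-tame.

For (i), the sequence $\varphi=\theta+h_r$ is Haar distributed and independent of the dates $(t_j)$. Since $-h_r=h_r$ in $G$, the realization is drawn from $P_{\varphi+h_r}$ under $M_0$, and from $P_{\varphi+(h-h_r)}$ under $M_1$. In both cases (F3) bounds the second moment of the density by $e^{4/3}<4$.

For (ii), put $\varphi=\theta+h_{r-1}$. Under $M_0$ the conditioning has no effect. Under $M_1$ the realization is drawn from $P_{\varphi+\pi e_t+(h-h_r)}$, which is at most $3P_{\varphi+(h-h_r)}$ by (F1). Applying (F3) again proves the claim.

**Part 3 – the large disagreements do not change the verdict.** Fix $i\in\{0,1\}$. By (ii) and (2),
$$M_i(x+h_{r-1}\in Z_{t_r})\le\eta\,2^{-r}.$$
Combine this with (i) for $r=0$. Outside an event of $M_i$-probability at most $3\eta$, we have $x\in E^k$ for some $k\le m$, and $x+h_{r-1}\notin Z_{t_r}$ for every $r$. Induction on $r$ then gives
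$$x+h_r\in E^k\quad\text{and}\quad c_k(x+h_r)=c_k(x)=a_k(x)\qquad\text{for all finite }r.$$

By (i) and Lemma 1, $c_k(x+h_r)\to c_k(x+h)$ in probability. So, almost surely outside the same event,
$$a_k(x)=c_k(x+h)=b_k(x+u+h).$$
This is a certificate for the pair $(p(\theta),p(\theta+u+h))$. The verdict on that pair,
$$V^*=T(\xi,\omega,p(\theta),p(\theta+u+h)),$$
therefore equals $z_k=V(x)$. Since $M_i(U\ne V)\le2\eta$ by (i), we obtain
$$M_i(V^*\ne U)\le5\eta,\qquad i=0,1.\tag{3}$$

**Part 4 – fixing the pair.** At date $t_r$ the two forecasts differ by
$$\tfrac14\big(\cos\theta_{t_r}+\cos(\theta_{t_r}+u_{t_r})\big).$$
The angles $\theta_{t_r}$ are independent and uniform, and $u_t\to0$. So almost surely this difference exceeds $\frac14$ infinitely often. By Kakutani's (1948) theorem, product measures with forecasts in $[\frac14,\frac34]$ are mutually singular when the squared differences of the forecasts have an infinite sum. Thus $P_\theta\perp P_{\theta+u+h}$ almost surely.

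By (3) and Fubini's theorem, we can fix $(\theta,h)$ for which this singularity holds and
$$P_\theta(V^*\ne U)+P_{\theta+h}(V^*\ne U)\le10\eta .$$
The measures $P_\theta$ and $P_{\theta+h}$ agree on the first $N$ outcomes, so $U$ has the same law under both. Hence the laws of $V^*$ under these two measures are within $10\eta$ in total variation. By (F2), replacing $P_{\theta+h}$ with $P_{\theta+u+h}$ adds at most $\eta$. The experts $p=p(\theta)$ and $q=p(\theta+u+h)$ are as required. ∎

### 3.3. Consequences

**Corollary 1.** *Let $T$ be a score-based test and $\epsilon>0$. There is a mutually singular pair of oblivious experts on which:*

*(a) at least one of them, when informed, is identified with probability at most $\frac12+\epsilon$;*

*(b) if $T$ is $\delta$-error-free, each of them, when informed, is identified with probability at most $\delta+\epsilon$.*

*In particular, no ranking test is reasonable.*

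*Proof.* For the pair in Theorem 1, $P_p(T=0)\le P_q(T=0)+\epsilon$ and $P_q(T=1)\le P_p(T=1)+\epsilon$. This gives (b). The first inequality also gives $P_p(T=0)+P_q(T=1)\le1+\epsilon$, and hence (a). ∎

**Remark 1.** Both bounds are sharp. Let a fair coin choose between the lexicographic order on forecast sequences and its reverse. This ranking test identifies the informed one of any two distinct oblivious experts with probability exactly $\frac12$.

Nor can $\epsilon$ be zero in Theorem 1. Draw a date $n$ with probability $2^{-n}$, and rank the experts by the probability they gave to $\omega_n$. For distinct oblivious experts,
$$P_p(T=0)-P_q(T=0)=\sum_n2^{-n}|p_n-q_n|>0 .$$

KS call a test *ideal* with respect to a set $W$ of experts if it almost surely identifies the informed member of every pair from $W$ with distinct measures. Their Theorem 5 says that such a test exists exactly when $W$ is pairwise mutually singular. This characterization fails for rankings.

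**Corollary 2.** *There is a pairwise mutually singular set $W$ of oblivious experts such that, for every ranking test and every $\epsilon>0$, the pair in Theorem 1 can be taken from $W$.*

*Proof.* There are at most continuum many Borel tests. Assign distinct numbers $c(T,m)\in[\frac14,\frac34]$ to the pairs $(T,m)$, where $T$ is a ranking test and $m\ge1$.

Consider experts who forecast $c(T,m)$ at all odd dates. The odd outcomes have the same law under all of them and can be absorbed into the seed. So $T$ induces a ranking test on the even dates. Apply Theorem 1 to that test with $\epsilon=1/m$, and put the two resulting experts in $W$.

These two are mutually singular. Experts that come from different pairs $(T,m)$ are mutually singular by the law of large numbers at the odd dates. ∎

We do not claim that $W$ is Borel.

## 4. Prescribed rates of disagreement

The pair in Theorem 1 is tailored to the test, and its large disagreements may be very sparse. We now show that this is unavoidable. Along a play path, put
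$$\Delta_n=\sum_{t\le n}(p_t-q_t)^2,\qquad B_n(\omega,p)=-\sum_{t\le n}(\omega_t-p_t)^2 .$$
Thus $B_n$ is the cumulative Brier score. We use a standard supermartingale bound, proved in Appendix A.

**Lemma 3.** *For every $f$ there is a random variable $R\ge0$ with $P_0^f(R\ge r)\le e^{-r}$ for all $r\ge0$, such that*
$$B_n(\omega,p)-B_n(\omega,q)\ge\tfrac12\Delta_n-R\qquad\text{for all }n.$$
*In particular, $R$ has mean at most $1$ under $P_0^f$.*

In the proofs below we take expert $0$ to be informed, the other case being symmetric.

**Theorem 2.** *Let $g(n)\to\infty$ and $\epsilon>0$. There is a randomized $\epsilon$-error-free ranking test such that, for all $f$ and $i$,*
$$P_i^f\big(T\ne i\text{ and }\Delta_n\ge g(n)\text{ for infinitely many }n\big)\le\epsilon .$$

*Proof.* Put $L_k=2^k/\epsilon$. Choose $n_1<n_2<\cdots$ such that $g(n)\ge4L_{k+1}$ for all $n\ge n_k$. Rank the experts lexicographically by the integers
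$$s_k(\xi,\omega,p)=\Big\lfloor \frac{B_{n_k}(\omega,p)}{L_k}+\xi\Big\rfloor,\qquad k=1,2,\dots$$

For real $y,z$, the inequality $\lfloor z+\xi\rfloor>\lfloor y+\xi\rfloor$ has probability at most $\max(z-y,0)$. So by Lemma 3, conditional on $\omega$, the probability that $s_k$ strictly favors expert $1$ is at most $R/L_k$. Summing over $k$ and taking expectations gives $P_0^f(T=1)\le\epsilon$.

Now suppose that $\Delta_n\ge g(n)$ for infinitely many $n$. Then infinitely many intervals $[n_k,n_{k+1})$ contain such an $n$, and for each of them $\Delta_{n_{k+1}}\ge4L_{k+1}$. Almost surely one of them has $L_{k+1}\ge R$. For that $k$, the informed expert's Brier score at date $n_{k+1}$ exceeds his rival's by at least $L_{k+1}$. So $s_{k+1}$ separates the two experts and $T\neq\frac12$. On this event the test can therefore fail only by outputting $1$. ∎

The probability $\epsilon$ can be removed only at a linear rate. Call a play path, or a pair of oblivious experts, *$g$-separated* if $\Delta_n\ge g(n)$ for all large $n$.

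**Theorem 3.** *Let $g:\mathbb N\to[0,\infty)$.*

*(a) If $\limsup g(n)/n>0$, there is a deterministic error-free ranking test that almost surely identifies the informed expert on $g$-separated play paths.*

*(b) If $g(n)/n\to0$, then for every ranking test there is a $g$-separated pair of oblivious experts $p,q\in\{\frac14,\frac12,\frac34\}^\infty$ with either $P_p(T=1)>0$ or $P_p(T=\frac12)=1$.*

*Proof.* (a) Take $c>0$ and an infinite set $A$ of dates on which $g(n)\ge cn$. Rank the experts by $\limsup_{n\in A}B_n/n$. By Lemma 3, the informed expert's score is almost surely at least his rival's. On $g$-separated paths it is larger by at least $c/2$.

(b) Choose $0=n_0<n_1<\cdots$ such that $2^k$ divides $n_k-n_{k-1}$ and, for $k\ge2$,
$$g(n)\le\tfrac1{16}\big(n2^{-k}-1\big)\qquad\text{for all }n>n_{k-1}.$$
Cut the $k$-th block $(n_{k-1},n_k]$ into windows of $2^k$ consecutive dates.

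Define a joint law $M$ as follows. Draw $\sigma_t$ independently and uniformly from $\{\frac14,\frac34\}$, and draw $\omega$ from $P_\sigma$. Independently, draw the seed and independent uniform levels $j_k\in\{0,\dots,2^k-1\}$. In each window of block $k$, expert $p$ announces $\sigma_t$ at the first $j_k$ dates and $\frac12$ at the others. Expert $q$ does the same with level $j_k-1$ modulo $2^k$.

This construction has three properties.

- The experts differ by $\frac14$ at least once in every window. At least $n2^{-k}-1$ windows are complete by a date $n$ in block $k$, so every realized pair is $g$-separated.
- The triples $(\xi,\omega,p)$ and $(\xi,\omega,q)$ have the same law.
- Conditional on $(p,q)$, the outcomes are independent. The outcome $1$ has probability $\sigma_t$ if either expert announces $\sigma_t$, and probability $\frac12$ otherwise. This differs from $p_t$ only in blocks with $j_k=0$, and almost surely there are finitely many such blocks. So the conditional law of $(\xi,\omega)$ is equivalent to $P_p$.

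Suppose that $P_p(T=1)=0$ for every realized pair. Then $M(T=1)=0$, and (1) gives
$$S(\xi,\omega,p)\ge_{\rm lex}S(\xi,\omega,q)\qquad M\text{-almost surely}.$$
We show by induction on $\beta<\alpha$ that the $\beta$-th coordinates agree almost surely. If the countably many earlier coordinates agree almost surely, then the $\beta$-th coordinate on the left is almost surely at least the one on the right. The two have the same mean, so they are almost surely equal.

Hence $M(T=\frac12)=1$, and so $P_p(T=\frac12)=1$ for almost every realized pair. ∎

## 5. Finite tests

**Theorem 4.** *Let $0<\epsilon<1$.*

*(a) For every $n$ there is a randomized $\epsilon$-error-free ranking test that reads only the first $n$ periods and satisfies*
$$P_i^f(T\ne i\text{ and }\Delta_n\ge4/\epsilon)\le\epsilon\qquad\text{for all }f,i.$$
*If transitivity is not required, $4/\epsilon$ can be replaced by $4\log(1/\epsilon)$.*

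*(b) Let $T$ be an $\epsilon$-error-free ranking test and let $k\ge1$. There are oblivious experts $p,q\in\{\frac14,\frac34\}^\infty$ who differ at exactly $k$ dates, all among the first $k\lceil k/\epsilon^2\rceil$, such that $P_p(T\ne\frac12)\le5k\epsilon$.*

For $\epsilon\le\frac1{10}$, take $k=\lfloor1/(10\epsilon)\rfloor$ in (b). The experts then reach a disagreement $k/4$, of order $1/\epsilon$, within $\epsilon^{-4}$ periods. Yet the test is inconclusive with probability at least $\frac12$. So the order $1/\epsilon$ in (a) is optimal at these horizons.

*Proof.* (a) Rank by $\lfloor\epsilon B_n+\xi\rfloor$. As in Theorem 2, the error probability is at most $\epsilon\,\mathbb ER\le\epsilon$. If $\Delta_n\ge4/\epsilon$ and $R\le1/\epsilon$, the informed expert leads by at least $1/\epsilon$ and wins. Finally, $P_0^f(R>1/\epsilon)\le e^{-1/\epsilon}\le\epsilon$.

Without transitivity, name an expert when his Brier score leads by at least $\lambda=\log(1/\epsilon)$. An error requires $R\ge\lambda$, and so does a failure to name the informed expert when $\Delta_n\ge4\lambda$. That event has probability at most $\epsilon$.

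(b) Take $k$ consecutive blocks of $m=\lceil k/\epsilon^2\rceil$ dates, starting at date $1$. Draw independent uniform dates $t_1,\dots,t_k$, one from each block, and put $h_r=\pi\sum_{j\le r}e_{t_j}$. Independently draw $\theta$ uniformly from $\{0,\pi\}^\infty$, and draw $\omega$ from $P_\theta$. Let $A_r$ be the event that the test is conclusive on the pair $(p(\theta+h_{r-1}),p(\theta+h_r))$.

Condition on $t_r$ and on $\varphi=\theta+h_{r-1}$. If $\omega$ were drawn from $P_\varphi$, then by (F1),
$$P_\varphi(A_r)\le P_\varphi(T=1)+3P_{\varphi+\pi e_{t_r}}(T=0)\le4\epsilon .$$
By (F3), the actual conditional law of $\omega$ has a density with respect to $P_\varphi$ whose second moment is at most $e^{4\epsilon^2/3}\le1+4\epsilon^2$. It is therefore within $\epsilon$ of $P_\varphi$ in total variation, and $\Pr(A_r)\le5\epsilon$.

Outside $A_1\cup\dots\cup A_k$, transitivity forces a tie between $p(\theta)$ and $p(\theta+h_k)$. Averaging over $(\theta,h_k)$ yields the required pair. ∎

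## 6. Existing tests

### 6.1. Likelihood ratio tests

The derivative test is reasonable. So is the likelihood ratio test of Al-Najjar and Weinstein, in the form studied by KS (Claim 1). By Corollary 1, neither is score-based. Moreover, no Borel rule for breaking their ties turns either into a ranking test, since tie-breaking preserves their correctness on mutually singular pairs.

The strict verdicts of $\mathcal D$ are transitive, so the obstacle lies entirely in its ties. On a given finite panel one can order the experts by their number of wins under $\mathcal D$, and this respects every strict verdict. The order of two experts then depends on who else is on the panel. Corollary 1 shows that a reasonable Borel ranking cannot avoid such dependence.

### 6.2. Scoring rules

Discounted and long-run Brier scores, logarithmic scores, and their lexicographic combinations all define ranking tests. Theorem 1 applies to each of them, and to any vote among finitely many of them.

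Measurability cannot be dropped. Let $\ell_n(p)$ be the probability that the forecasts $p$ assign to the first $n$ realized outcomes. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$p\succeq q\iff\lim_{\mathcal U}\frac{\ell_n(p)}{\ell_n(q)}>0,$$
with $0/0=1$ and $y/0=\infty$ for $y>0$. This relation is complete and transitive. For every pair of strategies the likelihood ratio converges in $[0,\infty]$ almost surely under either expert, so the verdict almost surely equals that of $\mathcal D$. By Theorem 1, this ranking is not Borel.

## 7. Summary

Two mutually singular experts can always be compared correctly, but no Borel ranking does so with a uniform advantage over a coin. A ranking regains its power when the tester knows a rate at which disagreement accumulates. Any divergent rate permits success with probability $1-\epsilon$, and success with probability one is possible exactly when the rate is not $o(n)$. In long finite samples, transitivity raises the required disagreement from at most order $\log(1/\epsilon)$ to order $1/\epsilon$. We leave open whether the tests in Theorems 2 and 4(a) can be made deterministic.

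## Appendix A. Missing proofs

**Proof of Proposition 1.** (a) Take $S$ from (1). For each $\beta\le\alpha$, fix a Borel injection $\iota_\beta:\{0,1\}^\beta\to[0,1]$. The scores $a=b=\iota_\alpha\circ S$ give a certificate for the verdict $\frac12$. For $\beta<\alpha$, put
$$a=\begin{cases}\iota_\beta(S|_\beta)&\text{if }S_\beta=1,\\2&\text{otherwise,}\end{cases}\qquad b=\begin{cases}\iota_\beta(S|_\beta)&\text{if }S_\beta=0,\\3&\text{otherwise.}\end{cases}$$
Then $a(\xi,\omega,p)=b(\xi,\omega,q)$ exactly when the two sequences first differ at $\beta$, in favor of $p$. This certifies the verdict $0$. Exchanging $a$ and $b$ certifies the verdict $1$. These countably many certificates cover all cases.

(b) The equality $a=b$ certifies the value $0$. For rational $r$, compare the score $\mathbf 1_{\{a>r\}}$ with the score that equals $1$ if $b<r$ and $2$ otherwise. They agree exactly when $a>r>b$, which certifies the value $+1$. The value $-1$ is symmetric.

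(c) The procedure has countably many finite transcripts. For each complete transcript, choose a certificate for each of its answers, in all possible ways. A Borel injection $\mathbb R^m\to\mathbb R$ turns a conjunction of $m$ such equalities into a single equality of scores. That equality forces the transcript, and hence the output. Since the procedure always stops, every input satisfies one of these equalities. ∎

**Proof of Lemma 1.** Fix $\eta,\delta>0$. By Lusin's theorem, $b$ is continuous on a compact set $H$ with $\mu(X\setminus H)\le\eta^2$. By tameness,
$$\Pr(|b(Y_n)-b(Y)|>\delta)\le2C\eta+\Pr\big(Y_n,Y\in H,\ |b(Y_n)-b(Y)|>\delta\big).$$
The last term tends to zero, and $\eta$ is arbitrary. ∎

**Proof of Lemma 2.** Let $(u_n)$ be bounded in $\ell^2$ and converge coordinatewise to $u\in\ell^2$. By (F2) and Lemma 1, $b(x+u_n)\to b(x+u)$ in $\mu$-probability. On $E_{u_n}\setminus E_u$ the distance between these two values equals $|a(x)-b(x+u)|$, which is positive and does not depend on $n$. Hence
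$$\mu(E_{u_n}\setminus E_u)\to0.\tag{A.1}$$

In particular, $\tau(u)=\mu(E_u)$ is upper semicontinuous on $\ell^2$. Its points of continuity therefore form a dense $G_\delta$. Fix such a point $u$. Continuity and (A.1) give
$$\mu(E_{u+v}\,\triangle\,E_u)\to0\qquad\text{as }\|v\|\to0.\tag{A.2}$$
Define
$$\gamma(w,\delta)=\limsup_{t\to\infty}\mu(E_w\setminus E_{w+\delta e_t}),$$
and suppose, toward a contradiction, that $c=\gamma(u,\pi)>0$.

*Step 1: there is $\rho>0$ such that $\gamma(w,\pi)\ge c/2$ whenever $\|w-u\|\le\rho$.*

Write $w=u+v$ with $\|v\|\le1$. If $x+v\in E_u\setminus E_{u+\pi e_t}$, then $b(x+w)\ne b(x+w+\pi e_t)$. If in addition $x\in E_w$, it follows that $x\in E_w\setminus E_{w+\pi e_t}$. By (F2), the law of $x+v$ is within $\|v\|$ of $\mu$ in total variation. Therefore
$$\mu(E_w\setminus E_{w+\pi e_t})\ge\mu(E_u\setminus E_{u+\pi e_t})-\|v\|-\mu\{x:\ x+v\in E_u,\ x\notin E_{u+v}\}.$$
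The last term does not depend on $t$. It tends to zero with $\|v\|$, by Lemma 1 applied to the set $E_u$ and by (A.2). This proves the step.

*Step 2: $\gamma(w,\pi)\le3K\gamma(w,\pi/K)$ for every $w\in\ell^2$ and every integer $K\ge1$.*

Put $\delta=\pi/K$ and $x_j=x+j\delta e_t$. Suppose that $x_j\in E_w\cap E_{w+\delta e_t}$ for all $j=0,\dots,K-1$. Then
$$b(x_j+w)=a(x_j)=b(x_{j+1}+w)$$
for each such $j$. Chaining these equalities gives $a(x)=b(x+w+\pi e_t)$, that is, $x\in E_{w+\pi e_t}$. Consequently,
$$\mu(E_w\setminus E_{w+\pi e_t})\le\sum_{j<K}\mu\{x\in E_w:\ x_j\notin E_w\}+\sum_{j<K}\mu\{x:\ x_j\in E_w\setminus E_{w+\delta e_t}\}.$$
The first sum tends to zero as $t\to\infty$, by (F1) and Lemma 1. By (F1), the second is at most $3K\mu(E_w\setminus E_{w+\delta e_t})$. This proves the step.

*Step 3: the contradiction.*

Let $n=\lfloor7K/c\rfloor+1$, and take $K$ so large that $\pi\sqrt n/K\le\rho$. Put $\delta=\pi/K$. For any $w$ with $\|w-u\|\le\rho$, Steps 1 and 2 give $\gamma(w,\delta)\ge c/(6K)$. By (A.1), $\mu(E_{w+\delta e_t}\setminus E_w)\to0$ as $t\to\infty$. So there are arbitrarily large $t$ with
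$$\tau(w+\delta e_t)\le\tau(w)-\frac c{7K}.$$

Starting from $u$, make $n$ such moves in distinct coordinates. After $j\le n$ moves the distance from $u$ is $\delta\sqrt j\le\rho$, so every move is available. The final value of $\tau$ is at most $1-nc/(7K)<0$, which is impossible. Hence $\gamma(u,\pi)=0$. ∎

**Proof of Lemma 3.** Put $d_t=p_t-q_t$, and let
$$Y_n=\tfrac12\Delta_n-\big(B_n(\omega,p)-B_n(\omega,q)\big)=\sum_{t\le n}\Big(-\tfrac12d_t^2-2d_t(\omega_t-p_t)\Big).$$
Under $P_0^f$, Hoeffding's lemma bounds the conditional expectation of $\exp(-2d_t(\omega_t-p_t))$, given the past, by $\exp(d_t^2/2)$. So $e^{Y_n}$ is a nonnegative supermartingale that starts at $1$. Ville's maximal inequality gives the claim with $R=\sup_{n\ge0}Y_n$. ∎
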